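\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathrm{Var}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\de}{d_{\mathrm{eff}}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Causal Inference under Known Network Interference:\\
Optimal Experiments and the Effective Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When experimental units interact through a network, the precision of a randomized experiment is usually bounded in terms of the maximum degree $d$. For a linear interference model with known edge weights $v_{ij}$, Jiang and Wang estimate the total treatment effect with variance $O(d^2n^{-1}p^{-1}(1-p)^{-1})$ by mixing cluster-based and Bernoulli randomization. Here $n$ is the number of units and $p$ is the treatment probability. Their lower bound for mixed designs has $d^{1.5}$ in place of $d^2$. We show that the difficulty of this problem is governed by the \emph{effective degree}
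\[
\de=\Big(\sum_{i,j}v_{ij}\Big)^2\Big/\Big(\sum_j\big(\textstyle\sum_i v_{ij}^2\big)^{1/2}\Big)^2,
\]
which is at most $d$ and can be bounded even on a complete graph. For fixed $p$, we give a design and an unbiased estimator with variance $O((1+\de)/n)$. We prove that on \emph{every} weighted network no design and no estimator improves this rate for outcomes bounded in mean square. For uniformly bounded outcomes, we find the optimal rate of unbiased linear estimators on every network. Other estimators can gain a factor of order $\log d$ there, and no more. Finally, we close the gap for mixed designs: their optimal worst-case variance is $\Theta(\min\{d^2,n\}\,n^{-1}p^{-1}(1-p)^{-1})$, whether or not the weights are known.
\end{abstract}

\section{Introduction}

A platform that tests a new feature wants to know how average outcomes would change if everyone received it. This quantity is the total treatment effect (TTE). An experiment treats only some of the users, and the treatment of one user may change the outcomes of others. A plain comparison of treated and untreated users then misses part of the effect.

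Jiang and Wang \cite{JW} study this problem in a linear model. Every unit has its own unknown baseline and its own unknown direct effect, and spillovers are an unknown multiple of known edge weights. They combine a cluster-based experiment with a Bernoulli experiment and extrapolate from the two. Their main theorem bounds the variance of the resulting unbiased estimator by $O(d^2/(np(1-p)))$. They also exhibit networks on which all mixed designs have variance $\Omega(d^{1.5}/(np(1-p)))$. This leaves two questions. What is the best precision that any experiment can reach on a given weighted network? And which exponent of $d$ is correct for mixed designs?

For the first question we use a design without clusters. Each unit draws an independent random number, which we call its \emph{probe}. A unit becomes more likely to be treated when the weighted sum of the probes of the units \emph{it influences} is large. The probe of a unit is therefore correlated with the treatments of its neighbors, but independent of its own treatment, and so it isolates the spillover effect. Because the probes are independent, no arrangement of the baselines can inflate the variance.

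Our results are as follows. Section~\ref{sec:setup} gives the model and defines the effective degree $\de$ and a reweighted version $d_*$, which satisfy $d_*\le\de\le d$. In Section~\ref{sec:known} we prove that the probe design has variance
\[
O\left(\frac{1+\min\{d,\ \ell\,\de\}}{np(1-p)}\right),\qquad
\ell=\min\Big\{\frac1{\min\{p,1-p\}},\ 1+\log(2d)\Big\}
\]
(Theorem~\ref{thm:upper}). This improves the main bound of \cite{JW} by a factor of order at least $d$, for every $p$ and under weaker assumptions. We then prove lower bounds that hold network by network, against all designs. For outcomes bounded in mean square and fixed $p$, the minimax risk is of exact order $(1+\de)/n$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). For uniformly bounded outcomes and fixed $p$, the best unbiased linear estimator has variance of exact order $(1+d_*)/n$. General estimators can improve on it by at most a factor of order $\log(2d)$, and on some networks they do (Theorem~\ref{thm:bounded}).

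Section~\ref{sec:mixed} answers the second question. We raise the lower bound for mixed designs from $d^{1.5}$ to $d^2$ (Theorem~\ref{thm:mixedlower}), and we reduce the upper bound of \cite{JW} for unknown weights from $d^3$ to $d^2$ (Theorem~\ref{thm:mixedupper}). In particular, no clustering algorithm for the mixed estimator could have given the improvement in Theorem~\ref{thm:upper}. The longer proofs are in the appendix.

\section{Related Works}

Cluster-based randomization for network experiments was developed in \cite{UKBK}, and random clusterings in \cite{UY}. The mixture of cluster-based and Bernoulli randomization was introduced in \cite{Saveski} as a test for interference, and \cite{JW} turned it into a method of estimation. The pseudoinverse estimators of \cite{CEY,EKUY} are unbiased in low-order models with unknown coefficients, and their variance bounds are polynomial in $d$.

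Under arbitrary neighborhood interference, the conflict graph design \cite{KPDH} estimates the TTE with variance $O(\lambda/n)$, where $\lambda=O(d^2)$ is the largest eigenvalue of the two-hop graph. Kandiros, Harshaw and S\"avje \cite{KHS} define the minimax risk of a given network over all designs and estimators, under moment restrictions, and bound it from below by Le Cam's method; see also \cite{KA}. We adopt their notion of optimality and also use Le Cam's method. Their model is much larger than ours, so their lower bounds do not apply here. Their general bounds for the TTE also do not match each other.

The closest work on the design side is by Borusyak, Hull and Munro \cite{BHM}, who optimize spillover experiments for a known exposure matrix. Their objective depends on the design only through the covariance of the treatments, and they relax it to positive semidefinite matrices with a fixed diagonal. Treatment covariances are also optimized in \cite{Chen,Thiy}, with Gaussian rounding in the style of \cite{GW}. The latent scores in our design have as their correlation matrix the Gram matrix of the normalized columns of the weight matrix. This matrix solves a relaxation of the same kind, and we claim no priority for the choice. Our probes act as mean-zero instruments, as in \cite{BH}, and the rare large probes resemble the egos of \cite{ego}. What we add, to our knowledge for the first time, is a finite-sample determination of the risk for the TTE in the model of \cite{JW}, on every network and against all estimators.

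Several classical tools enter the proofs. The duality in Lemma~\ref{lem:dual} is a finite-dimensional form of Pietsch factorization, and the factor $2/\pi$ in Theorem~\ref{thm:bounded} comes from the little Grothendieck inequality \cite{Nesterov,Pisier}. The lower bound for mixed designs starts from the reduction to cluster sizes in \cite{JW}. It then uses the Sidon sets of \cite{ET} and the counting argument of \cite{KST}.

\section{Problem Setup}\label{sec:setup}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For $x\in\mathbb R^n$, let $\bar x$ be its mean, $\|x\|_{(2)}=(n^{-1}\sum_i x_i^2)^{1/2}$ and $\|x\|_{(\infty)}=\max_i|x_i|$. The letters $c$ and $C$ in bounds denote positive universal constants that may change from line to line.

\subsection{Model}

Each unit $i\in[n]$ has a known neighborhood $\mathcal N_i\subset[n]\setminus\{i\}$. Units $i$ and $j$ are \emph{adjacent} if $j\in\mathcal N_i$ or $i\in\mathcal N_j$, and $d$ is the maximum degree of this undirected graph.\footnote{For symmetric neighborhoods this is the quantity $\max_i|\mathcal N_i|$ of \cite{JW}. The matching argument in that paper also needs the degree bound in both directions.} The weight matrix $V=(v_{ij})$ is nonzero, and $v_{ij}=0$ unless $j\in\mathcal N_i$. The weights may have either sign and need not be normalized.

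\begin{assumption}[\cite{JW}]\label{ass:model}
There are fixed unknown numbers $\alpha_i$, $\beta_i$ and $\gamma$ such that
\[
Y_i(\bz)=\alpha_i+\beta_iz_i+\gamma\sum_jv_{ij}z_j\qquad\text{for all }i\in[n],\ \bz\in\{0,1\}^n .
\]
\end{assumption}

Assumption~\ref{ass:model} is in force throughout, and $V$ is known except in Section~\ref{sec:unknown}. The TTE is
\[
\tau=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big)=\bar\beta+\gamma\bar v,\qquad \bar v:=\frac1n\sum_{i,j}v_{ij}.
\]
Let $s_i=\sum_j|v_{ij}|$ and $M_i=\max_{\bz}|Y_i(\bz)|$. The maximum and minimum of $Y_i$ differ by $|\beta_i|+|\gamma|s_i$, so
\begin{equation}\label{eq:envelope}
|\alpha_i|\le M_i,\qquad |\beta_i|+|\gamma|s_i\le2M_i .
\end{equation}
Fix $B>0$. For $\nu\in\{2,\infty\}$, let $\F_\nu$ be the set of parameters $(\alpha,\beta,\gamma)$ with $\|M\|_{(\nu)}\le B$. The class $\F_\infty$ expresses the uniform bound assumed in \cite{JW}. The larger class $\F_2$ asks only for a bound in mean square.

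A \emph{design} is a joint law of $\bz$ and any auxiliary random variables such that $P(z_i=1)=p$ for all $i$. An \emph{estimator} is a function of these variables and the observed outcomes. It is \emph{linear} if it equals $\sum_iw_iY_i(\bz)$, where $w$ is generated by the design. The minimax risk of the network is
\[
R_\nu=\inf_{\text{design},\ \hat\tau}\ \sup_{\F_\nu}\ \E(\hat\tau-\tau)^2 .
\]
Exchanging the labels of treatment and control preserves the model and both classes, and negates $\tau$. \emph{We therefore assume $0<p\le1/2$}, so that $p$ and $p(1-p)$ agree up to a factor of two. We put
\[
L=1+\log(2d),\qquad \ell=\min\{1/p,\ L\}.
\]

\subsection{The Effective Degree}

Let $\Delta=\{\mu\in[0,\infty)^n:\sum_i\mu_i=n\}$. For $\mu\in\Delta$, define
\[
\sigma_j(\mu)=\Big(\sum_i\mu_iv_{ij}^2\Big)^{1/2},\qquad S(\mu)=\sum_j\sigma_j(\mu).
\]
The function $S$ is continuous and concave. Let $\mu^*$ maximize it over $\Delta$.

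\begin{definition}[Effective degree]
We set $\de=\big(n\bar v/S(\mathbf 1)\big)^2$ and $d_*=\big(n\bar v/S(\mu^*)\big)^2$.
\end{definition}

\begin{lemma}\label{lem:degree}
We have $d_*\le\de\le d$. If all rows and columns of $V$ have the same Euclidean norm, then $d_*=\de$.
\end{lemma}

\begin{proof}
The first inequality is immediate. Each column has at most $d$ nonzero entries, so $\sum_i|v_{ij}|\le\sqrt d\,\sigma_j(\mathbf 1)$. Summing over $j$ gives the second. If the common norm is $\sigma$, then $S(\mu)^2\le n\sum_j\sigma_j(\mu)^2=n^2\sigma^2=S(\mathbf 1)^2$.
\end{proof}

A $d$-regular graph with equal weights has $d_*=\de=d$. With unequal degrees or weights, $\de$ can be far smaller than $d$. Two examples follow.

First, let $v_{ij}=1/d_i$ on the edges of an undirected graph with degrees $d_i\ge1$. By Cauchy--Schwarz, $S(\mathbf 1)\ge\sum_id_i^{-1}\sum_{j\in\mathcal N_i}d_j^{-1/2}$. Hence $\de$ is at most four times the median degree of a random neighbor of a random unit.

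Second, place the units on a cycle and let $v_{ij}$ be proportional to $\mathrm{dist}(i,j)^{-a}$ for all $i\ne j$. Then $d=n-1$, so bounds in terms of the maximum degree do not give consistency. Here $d_*=\de\asymp(\sum_{k\le n}k^{-a})^2/\sum_{k\le n}k^{-2a}$. This is bounded for $a>1$, and it is $o(n)$ exactly when $a\ge1/2$.

\section{The Probe Design Under Known Interference}\label{sec:known}

The probes are generated from the function $h:(0,1)\to(0,\infty)$ given by
\begin{equation}\label{eq:h}
h(y)^2=\frac13\Big[1+\frac dp\,\ind\Big\{y\le\frac pd\Big\}+\frac1L\min\Big\{\frac1y,\frac{2d}p\Big\}\ind\{y\le p\}\Big].
\end{equation}
It is bounded and nonincreasing. Each term in the bracket has integral one, so $\int_0^1h^2=1$. The first term would suffice for fixed $p$. The other two produce occasional large probes, which help when few units can be treated.

\begin{definition}[Probe design and estimator]\label{def:probe}
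Fix $\mu\in\Delta$ with $S(\mu)>0$, and write $\sigma_j=\sigma_j(\mu)$.
\begin{enumerate}
\item Draw uniform signs $\epsilon_i$ and uniform variables $U_i\in(0,1)$, all independent. Set
\[
\xi_i=\sqrt{\mu_i}\,\epsilon_ih(U_i),\qquad X_j=\sum_iv_{ij}\xi_i .
\]
\item If $\sigma_j>0$, let $t_j$ be the unique positive solution of $\E(X_j-t)_+=pt$. Let $\phi_j(x)=1-t_j/x$ for $x>t_j$, and $\phi_j(x)=0$ otherwise. If $\sigma_j=0$, let $t_j=0$ and $\phi_j\equiv0$.
\item Given $\xi$, treat the units independently, unit $j$ with probability
\[
\pi_j=p+\tfrac14\big(\phi_j(X_j)-\E\phi_j(X_j)\big).
\]
\end{enumerate}
With $T=\sum_jt_j$, the estimator is $\hat\tau=\hat\beta+\bar v\hat\gamma$, where
\[
\hat\beta=\frac1n\sum_i\frac{z_i-\pi_i}{\pi_i(1-\pi_i)}Y_i(\bz),\qquad
\hat\gamma=\frac4{pT}\sum_i\xi_iY_i(\bz).
\]
\end{definition}

The constants $t_j$ and $\E\phi_j(X_j)$ depend only on the law of the scalar $X_j$, which is known before the experiment. Neither the design nor the estimator uses $B$.

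\subsection{Analysis of Bias and Variance}

\begin{lemma}\label{lem:unbiased}
In the probe design, $3p/4\le\pi_j\le3/4$ and $P(z_j=1)=p$ for all $j$. Moreover, $\E[\hat\beta\mid\xi]=\bar\beta$ and $\E\hat\gamma=\gamma$, so $\hat\tau$ is unbiased.
\end{lemma}

\begin{proof}
When $\sigma_j>0$ we have $0\le\phi_j(x)\le\min\{1,(x-t_j)_+/t_j\}$. Hence $0\le\E\phi_j(X_j)\le p$, which gives the first two claims. Given $\xi$, the weight of $Y_i$ in $n\hat\beta$ has mean zero, has covariance one with $z_i$, and is independent of the other treatments. Thus $\E[\hat\beta\mid\xi]=\bar\beta$. Next,
\begin{equation}\label{eq:three}
\sum_i\xi_iY_i(\bz)=\sum_i\alpha_i\xi_i+\sum_i\beta_i\xi_iz_i+\gamma\sum_jX_jz_j .
\end{equation}
Since $v_{ii}=0$, the variables $\xi_i$ and $z_i$ are independent, so the first two sums have mean zero. Finally, $\E X_jz_j=\frac14\E X_j\phi_j(X_j)=\frac14\E(X_j-t_j)_+=pt_j/4$.
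\end{proof}

The thresholds $t_j$ thus measure the signal about $\gamma$. The next lemma gives one lower bound on them for each term of \eqref{eq:h}.

\begin{lemma}\label{lem:threshold}
For every $j$,
\[
t_j\ge\max\Big\{\frac{\sigma_j}6,\ \ \frac{\sum_i\sqrt{\mu_i}\,|v_{ij}|}{11\sqrt{pd}},\ \ \frac{\sigma_j}{21\sqrt{pL}}\Big\}.
\]
\end{lemma}

The treatments can be strongly dependent. Even so, the variance of \eqref{eq:three} has a bound in which the degrees do not appear.

\begin{lemma}\label{lem:variance}
In the probe design,
\[
\Var(\hat\beta)\le\frac8{n^2p}\sum_iM_i^2,\qquad
\Var\Big(\sum_i\xi_iY_i(\bz)\Big)\le49\sum_i\mu_iM_i^2 .
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{apx:threshold} and~\ref{apx:variance}. Together they give the main upper bound.

\begin{theorem}\label{thm:upper}
On every weighted network, the unbiased linear estimator $\hat\tau$ of Definition~\ref{def:probe} satisfies
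\begin{align*}
\sup_{\F_2}\Var(\hat\tau)&\le CB^2\,\frac{1+\min\{d,\ \ell\,\de\}}{np}&&\text{if }\mu=\mathbf 1,\\
\sup_{\F_\infty}\Var(\hat\tau)&\le CB^2\,\frac{1+\ell\,d_*}{np}&&\text{if }\mu=\mu^*.
\end{align*}
\end{theorem}

\begin{proof}
In both cases $\sum_iM_i^2$ and $\sum_i\mu_iM_i^2$ are at most $nB^2$. By Lemma~\ref{lem:variance},
\begin{equation}\label{eq:explicit}
\Var(\hat\tau)\le2\Var(\hat\beta)+2\bar v^2\Var(\hat\gamma)\le\frac{B^2}{np}\Big(16+1568\,\frac{(n\bar v)^2}{pT^2}\Big).
\end{equation}
The first and third bounds of Lemma~\ref{lem:threshold} give $pT^2\ge S(\mu)^2/(441\ell)$. For $\mu=\mathbf 1$, the second gives $pT^2\ge(n\bar v)^2/(121d)$.
\end{proof}

If $B$ is known, \eqref{eq:explicit} and Chebyshev's inequality give a conservative confidence interval that is valid for every $n$, with no sparsity condition.

\subsection{Optimality of the Experimental Design}

The next theorem applies to each network separately. It allows any design and any estimator, including biased and nonlinear ones.

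\begin{theorem}\label{thm:lower}
On every weighted network,
\[
R_2\ \ge\ cB^2\left[\min\Big\{\frac1{np},\,1\Big\}+\min\Big\{\frac{\de}{np},\,\frac{\bar v^2}{\|s\|_{(2)}^2}\Big\}\right]\ \ge\ cB^2\,\frac{1+\de}n .
\]
\end{theorem}

The proof is in Appendix~\ref{apx:lower}. The idea is to choose baselines that look like spillovers. If $\alpha=Vg$ and $\beta=0$, the outcome vector is $V(g+\gamma\bz)$. A random $g$ then hides a small $\gamma$ under every assignment. The most economical choice gives $g_j$ a variance proportional to $1/\sigma_j(\mathbf 1)$, and this produces the same sum of column norms as the upper bound.

\begin{corollary}\label{cor:minimax}
On every weighted network,
\[
c\,B^2\,\frac{1+\de}n\ \le\ R_2\ \le\ \frac{C}{p^2}\,B^2\,\frac{1+\de}n .
\]
For fixed $p$ and $B$, the TTE can be estimated with vanishing worst-case risk over $\F_2$ along a sequence of networks with $n\to\infty$ if and only if $\de=o(n)$.
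\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\ell\le1/p$.
\end{proof}

The bounds stay close when $p$ is small. For example, suppose that the weights are nonnegative with equal row sums and that $np\ge1+\de$. Then Theorem~\ref{thm:lower} gives $R_2\ge cB^2(1+\de)/(np)$, and Theorem~\ref{thm:upper} is within a factor $O(\ell)$ of this.

\subsection{Uniformly Bounded Outcomes}

Under a uniform bound, the baselines cannot be concentrated on the most informative units. It then pays to give those units larger probes, and $d_*$ replaces $\de$.

\begin{theorem}\label{thm:bounded}
\begin{enumerate}
\item[(a)] On every weighted network and under every design, each linear estimator that is unbiased on $\F_\infty$ satisfies
\[
\sup_{\F_\infty}\Var(\hat\tau)\ge\frac{B^2}{np}\max\Big\{1,\frac2\pi d_*\Big\}.
\]
\item[(b)] On every weighted network, $R_\infty\ge cB^2(1+d_*/L)/n$.
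\item[(c)] Let $p=1/2$ and let $d$ be a power of two. There are arbitrarily large networks of maximum degree $d$ with $R_\infty\ge cB^2(1+d_*)/n$. There are also arbitrarily large ones with $R_\infty\le CB^2d_*/(nL)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:bounded}. For fixed $p$, part (a) shows that the probe design with $\mu=\mu^*$ is optimal up to a constant among unbiased linear procedures. Part (b) shows that it is within a factor $O(L)$ of every procedure. By part (c), both ends of this range occur. The logarithmic gain is achieved by a nonlinear estimator based on regression in the maximum norm.

\section{The Exact Rate of Mixed Designs}\label{sec:mixed}

We recall the procedure of \cite{JW}. Let $\bC=\{C_1,C_2,\dots\}$ be a partition of $[n]$, and let $c(i)$ index the cluster of $i$. Each cluster draws an independent $W_k\sim\mathrm{Bernoulli}(q)$, where $0<q<1$. If $W_k=1$, its units share one Bernoulli$(p)$ treatment. Otherwise they receive independent Bernoulli$(p)$ treatments. For a real number $\rho$, the mixed estimator is
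\begin{equation}\label{eq:mixed}
\hat\tau_m=\frac1n\sum_iw_iY_i(\bz),\qquad
w_i=\Big(\frac{\rho W_{c(i)}}q+\frac{(1-\rho)(1-W_{c(i)})}{1-q}\Big)\frac{z_i-p}{p(1-p)} .
\end{equation}
We allow $(\bC,q,\rho)$ to be drawn beforehand from any joint law. Given this triple, $\E w_i=0$ and $\E w_iz_i=1$, while $\E w_iz_j=\rho\ind\{c(i)=c(j)\}$ for $j\ne i$. This gives the identity from \cite{JW},
\begin{equation}\label{eq:mixedmean}
\E[\hat\tau_m\mid\bC,q,\rho]=\bar\beta+\frac{\rho\gamma}n\sum_{i,j}v_{ij}\ind\{c(i)=c(j)\}.
\end{equation}

\subsection{A Matching Lower Bound}

The cycle networks of \cite{JW} have jump lengths in arithmetic progression, which creates small dense subgraphs. We use jump lengths with distinct differences. A cluster of size $t$ then contains only $O(t^{3/2})$ edges.

\begin{theorem}\label{thm:mixedlower}
For all $d\ge4$ and $n\ge32$ there is a connected regular network on $n$ units, with degree at most $d$ and equal weights, that has the following property. Every mixed design whose estimator is unbiased on $\F_\infty$ satisfies
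\[
\Var(\hat\tau_m)\ge\frac{B^2\min\{d^2,n\}}{40\,np(1-p)}
\]
at the parameters $\alpha_i=B$, $\beta_i=0$, $\gamma=0$.
\end{theorem}

The proof is in Appendix~\ref{apx:mixedlower}.

\subsection{Experimental Design under Unknown Interference}\label{sec:unknown}

As observed in \cite{JW}, identity \eqref{eq:mixedmean} makes $\hat\tau_m$ unbiased for all weights once every edge lies inside a cluster with probability $1/\rho$. We achieve this with a random matching built from rare local events.

\begin{definition}[Sparse matching design]\label{def:matching}
For each undirected edge $e$, let $n_e\le2d-2$ be the number of other edges that share an endpoint with it. Draw independent uniform variables $U_e\in(0,1)$. Select $e$ if
\[
U_e\le\frac1{8d}\Big(1-\frac1{4d}\Big)^{-n_e}
\]
and each of those $n_e$ edges $e'$ has $U_{e'}>1/(4d)$. The clusters are the selected edges and the remaining single units. Set $q=1/2$ and $\rho=8d$.
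\end{definition}

Since $(1-1/(4d))^{n_e}\ge1/2$, a selected edge has $U_e\le1/(4d)$. The selected edges are therefore disjoint. Each edge is selected with probability exactly $1/(8d)$.

\begin{theorem}\label{thm:mixedupper}
Under Definition~\ref{def:matching}, for every choice of weights on the graph, $\hat\tau_m$ is unbiased and
\[
\sup_{\F_\infty}\Var(\hat\tau_m)\le\frac{CB^2d^2}{np(1-p)} .
\]
\end{theorem}

The proof is in Appendix~\ref{apx:mixedupper}.

\begin{corollary}
Let $d\ge4$ and $n\ge32$. Consider the smallest worst-case variance over $\F_\infty$ of an unbiased mixed design. Its supremum over networks with $n$ units and maximum degree at most $d$ is
\[
\Theta\left(\frac{B^2\min\{d^2,n\}}{np(1-p)}\right),
\]
whether or not the design may depend on the weights.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:mixedlower}. For $d^2\le n$ the upper bound is Theorem~\ref{thm:mixedupper}. For $d^2>n$, use a single cluster with $\rho=1$ and $q=1/2$. This estimator is unbiased, and its second moment is at most $2B^2/(p(1-p))$.
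\end{proof}

\section{Conclusions}

With known interference weights, a fixed treatment probability and a mean-square bound on outcomes, one explicit number determines the attainable precision on every network up to constants. The probe design attains that precision without bias. Mixed designs have worst-case variance of exact order $\min\{d^2,n\}/(np(1-p))$, so they can lose a factor of order $d$.

Some questions remain open. As $p\to0$, our bounds for a given network differ by the factor $\ell$ even among unbiased linear estimators, and we do not know whether this factor is needed. For uniformly bounded outcomes we have located the unrestricted minimax risk within a sharp logarithmic range, but we have no formula for its position in that range. We have also not optimized the constants or proved a central limit theorem.

\appendix
\section{Proof of Main Results}

We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. Let $F$ be a square-integrable function of independent variables, and let $F^{(i)}$ be its value after the $i$th variable is resampled. Then $\Var F\le\frac12\sum_i\E(F-F^{(i)})^2$.

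For the probe design, put $u_{ij}=\sqrt{\mu_i}\,|v_{ij}|/\sigma_j$ if $\sigma_j>0$, and $u_{ij}=0$ otherwise. Then $\sum_iu_{ij}^2=1$ whenever $\sigma_j>0$.

\subsection{Proof of Lemma~\ref{lem:threshold}}\label{apx:threshold}

\begin{proof}
We may assume $\sigma_j>0$. For any event $A$,
\begin{equation}\label{eq:tail}
\E[X_j\ind_A]\le t_jP(A)+\E(X_j-t_j)_+=t_j\,(P(A)+p).
\end{equation}
Take $A=\{X_j>0\}$. By symmetry and $p\le1/2$, we get $t_j\ge\frac12\E|X_j|$. A sum $Z=\sum_ia_i\epsilon_i$ has $\E Z^4\le3(\E Z^2)^2$, so H\"older's inequality gives $\E|Z|\ge(\E Z^2/3)^{1/2}$. Apply this conditionally on $U$ and use $h^2\ge1/3$. We obtain $\E|X_j|\ge\sigma_j/3$, which is the first bound.

Let $I=\{i:u_{ij}>0\}$, so that $|I|\le d$. Choose $y_i>0$ for $i\in I$ with $\sum_Iy_i\le p$, and define
\[
A_i=\{U_i\le y_i,\ \ v_{ij}\epsilon_i>0,\ \ U_k>y_k\text{ for all }k\in I\setminus\{i\}\}.
\]
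These events are disjoint, and their union has probability at most $p/2$. The signs $\epsilon_k$ with $k\ne i$ are independent of $(A_i,U)$. Hence
\[
\E[X_j\ind_{A_i}]=\frac{\sigma_ju_{ij}}2\int_0^{y_i}h(y)\,dy\prod_{k\in I\setminus\{i\}}(1-y_k)\ \ge\ \frac{\sigma_j}4u_{ij}y_ih(y_i).
\]
Applying \eqref{eq:tail} to the union gives
\[
t_j\ge\frac{\sigma_j}{6p}\sum_{i\in I}u_{ij}y_ih(y_i).
\]

With $y_i=p/d$ we have $h(y_i)\ge\sqrt{d/(3p)}$. Thus $t_j\ge\sigma_j\sum_iu_{ij}/(6\sqrt{3pd})$, which implies the second bound.

With $y_i=pu_{ij}^2$ we have $h(y_i)\ge1/(u_{ij}\sqrt{3pL})$ whenever $u_{ij}^2\ge1/(2d)$. Since $|I|\le d$, these indices carry at least half of $\sum_iu_{ij}^2=1$. Thus $t_j\ge\sigma_j/(12\sqrt{3pL})$, which implies the third bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:variance}}\label{apx:variance}

We first record a bound that also applies to mixed designs. It is a variant of the cluster variance calculation in \cite{JW}.

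\begin{lemma}\label{lem:blocks}
Let $C_1,C_2,\dots$ partition $[n]$ into sets of size at most $b$. Suppose the blocks $\omega_k=(w_i,z_i)_{i\in C_k}$ are independent and $\E w_i=0$ for all $i$. Then
\[
\Var\Big(\sum_iw_iY_i(\bz)\Big)\le3b\sum_iM_i^2\E w_i^2 .
\]
\end{lemma}

\begin{proof}
The sum equals $\sum_kH_k+\sum_{k\ne l}H_{kl}$, where
\[
H_k=\sum_{i\in C_k}w_i\E[Y_i\mid\omega_k],\qquad
H_{kl}=\gamma\sum_{i\in C_k}w_i\sum_{j\in C_l}v_{ij}(z_j-\E z_j).
\]
The $H_k$ are independent. Each $H_{kl}$ has conditional mean zero given either of its two blocks. It is therefore uncorrelated with every other term except $H_{lk}$. So the variance is at most $\sum_k\E H_k^2+2\sum_{k\ne l}\E H_{kl}^2$. By Cauchy--Schwarz, $\E H_k^2\le b\sum_{i\in C_k}M_i^2\E w_i^2$. Since $\Var z_j\le1/4$, we also have
\[
\sum_{l\ne k}\E H_{kl}^2\le b\sum_{i\in C_k}\E w_i^2\sum_{l\ne k}\frac{\gamma^2}4\Big(\sum_{j\in C_l}|v_{ij}|\Big)^2\le b\sum_{i\in C_k}\frac{\gamma^2s_i^2}4\E w_i^2 .
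\]
The result follows from \eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
By Lemma~\ref{lem:unbiased}, $\pi_i(1-\pi_i)\ge3p/8$ and $\E[\hat\beta\mid\xi]$ is constant. The first bound follows from Lemma~\ref{lem:blocks} with $b=1$, applied conditionally on $\xi$.

For the second bound, let $Q=\sum_i\mu_iM_i^2$. We treat the three sums in \eqref{eq:three} separately, using \eqref{eq:envelope} each time.

\emph{Baselines.} The first sum has variance $\sum_i\mu_i\alpha_i^2\le Q$.

\emph{Direct effects.} We have $\E(\xi_iz_i)^2=p\mu_i$. For $i\ne k$, $\E[\xi_iz_i\xi_kz_k]=\E[\xi_i\xi_k\pi_i\pi_k]$. Let $\E'$ denote expectation given all probes other than $\xi_i$ and $\xi_k$. Under this conditioning, $\pi_i$ depends only on $\xi_k$, and $\pi_k$ depends only on $\xi_i$. Therefore
\[
\E'[\xi_i\xi_k\pi_i\pi_k]=\E'[\xi_k\pi_i]\ \E'[\xi_i\pi_k].
\]
If $\sigma_i>0$, then $\pi_i$ is a Lipschitz function of $X_i$ with constant $1/(4t_i)$, which is at most $3/(2\sigma_i)$ by Lemma~\ref{lem:threshold}. Subtracting the value of $\pi_i$ at $\xi_k=0$ gives
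\[
|\E'[\xi_k\pi_i]|\le\frac3{2\sigma_i}|v_{ki}|\mu_k=\frac32\sqrt{\mu_k}\,u_{ki}.
\]
If $\sigma_i=0$, the two ends of this display are both zero. The second sum thus has variance at most
\[
p\sum_i\mu_i\beta_i^2+\frac94\sum_{i\ne k}\big(\sqrt{\mu_i}|\beta_i|u_{ki}\big)\big(\sqrt{\mu_k}|\beta_k|u_{ik}\big)
\le\Big(p+\frac94\Big)\sum_i\mu_i\beta_i^2\le11Q .
\]
Here we used $xy\le(x^2+y^2)/2$ and $\sum_ku_{ki}^2\le1$.

\emph{Spillovers.} The expected conditional variance of the third sum given $\xi$ is at most
\[
\frac{\gamma^2}4\sum_j\sigma_j^2\le\frac{\gamma^2}4\sum_i\mu_is_i^2\le Q .
\]
Its conditional mean is
\[
\gamma\sum_j\Big[\big(p-\tfrac14\E\phi_j(X_j)\big)X_j+\tfrac14(X_j-t_j)_+\Big].
\]
Each bracket is $\frac34$-Lipschitz in $X_j$. Replacing $\xi_i$ by an independent copy $\xi_i'$ changes the conditional mean by at most $\frac34|\gamma|s_i|\xi_i-\xi_i'|\le\frac32M_i|\xi_i-\xi_i'|$. By Efron--Stein, the conditional mean has variance at most $\frac94Q$. Hence the third sum has variance at most $4Q$.

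The three standard deviations add up to at most $(1+\sqrt{11}+2)\sqrt Q\le7\sqrt Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

Let $J$ index the nonzero columns of $V$. For $g\in\mathbb R^J$, write $(Vg)_i=\sum_{j\in J}v_{ij}g_j$. In this subsection and the next, sums over the columns of $V$ run over $J$.

\begin{lemma}\label{lem:twopoint}
Let $\nu\in\{2,\infty\}$. Let $g\in\mathbb R^J$ have a density $f$ with $\sqrt f$ continuously differentiable. Suppose that $P(\|Vg\|_{(\nu)}>B/2)\le1/8$ and that, for some $\lambda_j>0$,
\[
I(x):=4\int(x\cdot\nabla\sqrt f)^2\le\sum_j\lambda_jx_j^2\qquad\text{for all }x\in\mathbb R^J .
\]
Then
\[
R_\nu\ge\frac{\bar v^2}{32}\min\Big\{\frac1{p\sum_j\lambda_j},\ \frac{B^2}{\|s\|_{(\nu)}^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\theta>0$ be such that $4\theta^2$ equals the minimum above. Fix a design, and draw $g$ independently of it. Set $\alpha=Vg$ and $\beta=0$, and compare $\gamma=0$ with $\gamma=\theta$. The outcome vector is $V(g+\gamma\bz_J)$. Given the design variables, the total variation distance between its two laws is at most
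\[
\tfrac12\|f-f(\cdot-\theta\bz_J)\|_{L^1}\le\big\|\sqrt f-\sqrt f(\cdot-\theta\bz_J)\big\|_{L^2}\le\frac\theta2\sqrt{I(\bz_J)} .
\]
Since $\E I(\bz_J)\le p\sum_j\lambda_j$, the two laws of the full data are within distance $1/4$.

Now condition $g$ on $\|Vg\|_{(\nu)}\le B/2$. Each law moves by at most $1/8$, so the new laws $P_0$ and $P_1$ are within distance $1/2$. Both priors are now supported on $\F_\nu$, because $M_i\le|\alpha_i|+\theta s_i$ and $\theta\|s\|_{(\nu)}\le B/2$. The TTE is $0$ under the first prior and $\theta\bar v$ under the second. For any estimator, the two Bayes risks add up to at least
\[
\int\big[\hat\tau^2+(\hat\tau-\theta\bar v)^2\big]\min(dP_0,dP_1)\ge\frac{\theta^2\bar v^2}4 .
\]
One of them is therefore at least $\theta^2\bar v^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound $R_2$ below by a multiple of each term in the bracket.

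\emph{Spillover term.} Write $\sigma_j=\sigma_j(\mathbf 1)$ and $S=S(\mathbf 1)$. Let the $g_j$ be independent $N(0,1/\lambda_j)$ variables with $\lambda_j=32S\sigma_j/(nB^2)$. Then $I(x)=\sum_j\lambda_jx_j^2$, and
\[
\E\|Vg\|_{(2)}^2=\frac1n\sum_j\frac{\sigma_j^2}{\lambda_j}=\frac{B^2}{32},\qquad
\frac{\bar v^2}{p\sum_j\lambda_j}=\frac{B^2\de}{32np}.
\]
By Markov's inequality, Lemma~\ref{lem:twopoint} applies with $\nu=2$. It gives the second term.

\emph{Direct term.} We prove the stronger statement
\begin{equation}\label{eq:direct}
R_\infty\ge cB^2\min\{1/(np),1\}.
\end{equation}
Let $\delta=\frac13\min\{1/(np),1\}^{1/2}$, $\alpha=0$ and $\gamma=0$. Draw a uniform sign $\zeta$. Given $\zeta$, let the $\beta_i\in\{-B,B\}$ be independent with mean $\zeta\delta B$. The data reveal $\beta_i$ only for the $N_1=\sum_iz_i$ treated units.

By Markov's inequality, $N_1\le3np/2\le3n/4$ with probability at least $1/3$. Fix design variables for which this holds. The Kullback--Leibler divergence between the laws of the data under $\zeta=1$ and $\zeta=-1$ is $N_1\delta\log\frac{1+\delta}{1-\delta}\le3N_1\delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. This distance equals $\E|\E[\zeta\mid\text{data}]|$, so $\E\Var(\zeta\mid\text{data})\ge1/2$.

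The mean of $\bar\beta$ given the data and $\zeta$ is an observed quantity plus $\zeta\delta B(n-N_1)/n$. Hence $\Var(\bar\beta\mid\text{data})\ge(\delta B/4)^2\Var(\zeta\mid\text{data})$. The Bayes risk is thus at least $\delta^2B^2/96$, which proves \eqref{eq:direct}.

Finally, $s$ is the sum of the columns of $(|v_{ij}|)$. The triangle inequality gives $\sqrt n\,\|s\|_{(2)}\le S$. Therefore $\bar v^2/\|s\|_{(2)}^2\ge\de/n$, and the last inequality of the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{apx:bounded}

Write $S_*=S(\mu^*)$.

\begin{lemma}\label{lem:dual}
There are $a_j>0$, $j\in J$, with $\sum_ja_j=S_*^2/n$ and $\sum_jv_{ij}^2/a_j\le1$ for every $i$.
\end{lemma}

\begin{proof}
Write $\sigma_j=\sigma_j(\mu^*)$. Consider $\mu^t=(1-t)\mu^*+tn\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. Suppose $\sigma_j=0$ and $v_{ij}\ne0$. Then $\sigma_j(\mu^t)$ is of order $\sqrt t$, while the other terms of $S$ decrease by at most $O(t)$. This contradicts optimality, so $\sigma_j>0$ on $J$.

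The derivative of $S(\mu^t)$ at zero is $\sum_j(nv_{ij}^2-\sigma_j^2)/(2\sigma_j)$, and it is nonpositive. Thus $\sum_jv_{ij}^2/\sigma_j\le S_*/n$. Take $a_j=S_*\sigma_j/n$.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\hat\tau=\sum_iw_iY_i$. We may assume that all $\E w_i^2$ are finite, since otherwise the supremum is infinite. Unbiasedness forces $\E w_i=0$, $\E w_iz_i=1/n$ and $\E[w^\top V\bz]=\bar v$. When $\beta=0$ and $\gamma=0$, the variance is $\E(w^\top\alpha)^2$.

By Cauchy--Schwarz, $\E w_i^2\ge1/(n^2p)$. Averaging over uniform $\alpha\in\{-B,B\}^n$ gives the bound $B^2/(np)$.

Next let $\Gamma_{ik}=\sum_jv_{ij}v_{kj}/a_j$. By Cauchy--Schwarz again,
\[
\bar v^2\le\Big(\E\sum_ja_jz_j^2\Big)\Big(\E\sum_j\frac{(V^\top w)_j^2}{a_j}\Big)=\frac{pS_*^2}n\,\E[w^\top\Gamma w].
\]
So $\E[w^\top\Gamma w]\ge d_*/(np)$. The matrix $\Gamma$ is positive semidefinite with diagonal entries at most one. Raise those entries to one and call the result $\Gamma'$. Let $\alpha_i=B\,\mathrm{sign}(G_i)$ with $G\sim N(0,\Gamma')$. Sheppard's formula gives $\E\alpha_i\alpha_k=\frac2\pi B^2\arcsin\Gamma'_{ik}$. The Taylor coefficients of $\arcsin x-x$ are nonnegative, and entrywise powers of $\Gamma'$ are positive semidefinite. Hence $\E\alpha\alpha^\top\succeq\frac2\pi B^2\Gamma'\succeq\frac2\pi B^2\Gamma$. Averaging the variance over this $\alpha$ completes the proof.
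\end{proof}

\begin{proof}[Proof of part (b)]
By scaling, take $B=2$. Define $\chi(y)=\cos^4(\pi(|y|-\frac12)_+)$ for $|y|<1$, and $\chi(y)=0$ otherwise. This function is even and log-concave, and it equals one on $[-\frac12,\frac12]$. Both $\chi$ and $\sqrt\chi$ have Lipschitz derivatives. On $(-1,1)$, the function $\psi=-\log\chi$ satisfies
\begin{equation}\label{eq:psi}
0\le\psi''(y)\chi(y)\le4\pi^2\,\ind\{|y|>\tfrac12\}\qquad\text{almost everywhere}.
\end{equation}
Let $K=8\log(4d)$, and let $g$ have density
\[
f(g)\ \propto\ \exp\Big(-\frac K2\sum_ja_jg_j^2\Big)\prod_i\chi\big((Vg)_i\big).
\]
Then $\|Vg\|_{(\infty)}\le1=B/2$ almost surely. The gradient of $f$ is locally Lipschitz, and its first two derivatives have Gaussian decay. So $\int\partial_x^2f=0$ for every direction $x$. These derivatives vanish almost everywhere on $\{f=0\}$. It follows that
\begin{equation}\label{eq:fisher}
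I(x)=\E[-\partial_x^2\log f]=K\sum_ja_jx_j^2+\sum_i(Vx)_i^2\,\E\psi''\big((Vg)_i\big).
\end{equation}

Fix a nonzero row $i$. Let $G$ have independent $N(0,1/(Ka_j))$ coordinates, and put $Z=(VG)_i$. By Lemma~\ref{lem:dual}, $\Var Z\le1/K$, so $P(|Z|>\frac12)\le2e^{-K/8}=1/(2d)$. Write $G=Zb+G^\perp$, where $b$ is a fixed vector and $G^\perp$ is a centered Gaussian vector independent of $Z$. Define
\[
H(y)=\E\prod_{k\ne i}\chi\big((V(yb+G^\perp))_k\big).
\]
This function is even. It is log-concave by Pr\'ekopa's theorem \cite{Prekopa}, which states that marginals of log-concave functions are log-concave. Hence $H$ is nonincreasing in $|y|$. If $H(\frac12)=0$, then $\E\psi''((Vg)_i)=0$. Otherwise \eqref{eq:psi} gives
\[
\E\psi''\big((Vg)_i\big)=\frac{\E[\psi''(Z)\chi(Z)H(Z);\,|Z|<1]}{\E[\chi(Z)H(Z)]}
\le\frac{4\pi^2H(\frac12)P(|Z|>\frac12)}{H(\frac12)P(|Z|\le\frac12)}\le\frac{4\pi^2}d .
\]

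By Cauchy--Schwarz and Lemma~\ref{lem:dual}, $(Vx)_i^2\le\sum_{j:v_{ij}\ne0}a_jx_j^2$. Each column has at most $d$ nonzero entries, so $\sum_i(Vx)_i^2\le d\sum_ja_jx_j^2$. By \eqref{eq:fisher}, Lemma~\ref{lem:twopoint} applies with $\lambda_j=(K+4\pi^2)a_j$. Cauchy--Schwarz also gives $s_i^2\le\sum_ja_j=S_*^2/n$. Therefore
\[
R_\infty\ge\frac{d_*}{32n}\min\Big\{\frac1{p(K+4\pi^2)},\ 4\Big\}\ge\frac{c\,d_*}{nL}.
\]
Together with \eqref{eq:direct}, this proves part (b).
\end{proof}

\begin{proof}[Proof of part (c)]
\emph{Networks without a logarithmic gain.} Take $k$ disjoint stars with $d$ leaves each. Let $v_{ij}=1$ when $i$ is a leaf and $j$ is its center, and let all other weights be zero. Then $n=k(d+1)$, $\bar v\ge1/2$ and $\|s\|_{(\infty)}=1$. Let the $k$ coordinates of $g$ be independent, with density proportional to $\chi(2y/B)$. Lemma~\ref{lem:twopoint} applies with $\lambda_j=C/B^2$. It gives $R_\infty\ge cB^2/k\ge cB^2(1+d_*)/n$.

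\emph{Networks with a logarithmic gain.} Write $d=2^{m-1}$. Take $k$ disjoint blocks. Each has $m$ \emph{senders}, and one \emph{receiver} for every subset of its senders. A receiver puts weight $1/m$ on each sender in its subset, and all other weights are zero. The maximum degree is $d$, and $\frac14\le\bar v\le\frac12$.

If a block has total $\mu$-mass $x$, its senders contribute at most $\sqrt x$ to $S(\mu)$. So $S_*^2\le kn$, and $d_*/n\ge1/(16k)$. Since $L\le2m$, it suffices to prove $R_\infty\le CB^2/(km)$.

Use independent Bernoulli$(1/2)$ treatments. The estimator $n^{-1}\sum_i(4z_i-2)Y_i$ is unbiased for $\bar\beta$. By Lemma~\ref{lem:blocks}, its variance is at most $12B^2/n\le12B^2/(km)$. It remains to estimate $\theta=\gamma/2$, which lies in $[-B,B]$ by \eqref{eq:envelope}.

Condition on the treatments of the receivers. Let $A$ be the $2^m\times m$ weight matrix of a block, and let $\epsilon_j=2z_j-1$ for its senders. The outcomes of its receivers form the vector $y=y^0+\theta A\epsilon$. Here $y^0$ is the average of $y$ over $\epsilon$, so it is fixed and $\|y^0\|_\infty\le B$. By considering the subsets where $x$ is positive and where it is negative, we see that $\|Ax\|_\infty\ge\|x\|_1/(2m)$ for all $x\in\mathbb R^m$.

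The minimizers of $x\mapsto\|y-Ax\|_\infty$ thus form a nonempty compact set. Let $\Pi(y)$ be the lexicographically smallest one. Lexicographic order is invariant under translation, so
\[
\Pi(y)=g+\theta\epsilon,\qquad g:=\Pi(y^0).
\]
Comparison with $x=0$ gives $\|Ag\|_\infty\le2B$, and hence $\|g\|_1\le4mB$.

Doing this in every block yields $N=km$ observed numbers $x_j=\epsilon_j\Pi(y)_j=\theta+\epsilon_jg_j$. The signs $\epsilon_j$ are independent and uniform. The $g_j$ are fixed, and at least half of them satisfy $|g_j|\le8B$. We finish with a Huber estimator \cite{Huber}. Let $\mathrm{clip}$ denote truncation to $[-10B,10B]$, let $F(t)=\sum_j\mathrm{clip}(x_j-t)$, and let $\hat\theta$ be the smallest minimizer of $|F|$ on $[-B,B]$.

All terms of $F$ are nonincreasing, and at least $N/2$ of them have slope $-1$ throughout $[-B,B]$. Thus
\[
\tfrac N2|\hat\theta-\theta|\le|F(\hat\theta)-F(\theta)|\le2|F(\theta)| .
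\]
Since $F(\theta)=\sum_j\epsilon_j\,\mathrm{clip}(g_j)$, we have $\E F(\theta)^2\le100B^2N$. Hence $\E(\hat\theta-\theta)^2\le1600B^2/N$. Adding $2\bar v\hat\theta$ to the estimate of $\bar\beta$ gives risk at most $CB^2/(km)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixedlower}}\label{apx:mixedlower}

\begin{proof}
Let $x=\min\{d/2,\sqrt{n/8}\}\ge2$. By Bertrand's postulate there is a prime $r\in(x/2,x]$. Then $4r^2\ge\min\{d^2,n\}/8$. Following \cite{ET}, put
\[
D=\{1+2ra+(a^2\bmod r):0\le a<r\}\subset[1,n/4).
\]
A sum of two elements of $D$ determines the unordered pair. This is clear for $r=2$. For odd $r$, the sum of the elements indexed by $a$ and $b$ determines $a+b$ and $a^2+b^2$ modulo $r$. It therefore determines $ab$ modulo $r$, and hence $\{a,b\}$. It follows that a nonzero integer is a difference of two elements of $D$ in at most one way.

Identify the units with $\mathbb Z_n$. Join $i$ to $i\pm y$ for all $y\in D$, with weight $1/(2r)$. The graph is $2r$-regular, and it is connected because $1\in D$.

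Two distinct units $j,k$ have at most four common neighbors. To see this, note that common neighbors correspond to pairs $y,y'\in D\cup(-D)$ with $y-y'\equiv k-j\pmod n$. As $|y-y'|<n/2$, the difference $y-y'$ is a fixed nonzero integer, which we may take to be positive. There is at most one solution with $y,y'>0$, at most one with $y,y'<0$, and at most two with $y>0>y'$.

For a set $A$ of $t$ units, let $d_A(i)$ count the neighbors of $i$ in $A$, and put $e(A)=\sum_{i\in A}d_A(i)$. Then
\[
\frac{e(A)^2}t\le\sum_{i\in A}d_A(i)^2=\sum_{j,k\in A}\#\{i\in A:i\text{ is adjacent to }j\text{ and }k\}\le t^2+4t^2 .
\]
So for every clustering,
\[
e(\bC):=\sum_ke(C_k)\le\sqrt5\sum_k|C_k|^{3/2}\le\Big(5n\sum_k|C_k|^2\Big)^{1/2}.
\]
By \eqref{eq:mixedmean}, unbiasedness requires $\E[\rho\,e(\bC)]=2rn$. Jensen's inequality then gives
\[
\E\Big[\rho^2\sum_k|C_k|^2\Big]\ge\frac{4r^2n}5 .
\]

Now let all outcomes equal $B$. Given $(\bC,q,\rho)$ and $W$, the clusters make independent mean-zero contributions to \eqref{eq:mixed}. A cluster with $W_k=1$ contributes variance $B^2\rho^2|C_k|^2/(n^2q^2p(1-p))$. Therefore
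\[
\Var(\hat\tau_m)\ge\frac{B^2}{n^2p(1-p)}\E\Big[\frac{\rho^2}q\sum_k|C_k|^2\Big]\ge\frac{4r^2B^2}{5np(1-p)}\ge\frac{B^2\min\{d^2,n\}}{40\,np(1-p)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixedupper}}\label{apx:mixedupper}

\begin{proof}
Unbiasedness follows from \eqref{eq:mixedmean}, since each edge is selected with probability $1/\rho$. Given $\bC$, the weights in \eqref{eq:mixed} satisfy $\E w_i^2\le4\rho^2/(p(1-p))$. Lemma~\ref{lem:blocks} with $b=2$ gives
\[
\Var(\hat\tau_m\mid\bC)\le\frac{24\rho^2B^2}{np(1-p)} .
\]
By \eqref{eq:mixedmean}, $\E[\hat\tau_m\mid\bC]=\bar\beta+\rho F/n$, where $F$ is the sum of $\gamma(v_{ij}+v_{ji})$ over the selected edges $\{i,j\}$. By \eqref{eq:envelope}, each summand is at most $4B$ in absolute value.

Resample one variable $U_e$. The matching is unchanged unless the old or the new value is at most $1/(4d)$, which has probability at most $1/(2d)$. Only $e$ and the edges sharing an endpoint with it can change status. A matching contains at most two of these edges, so $F$ changes by at most $16B$. There are at most $nd/2$ edges, and Efron--Stein gives
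\[
\Var F\le\frac12\cdot\frac{nd}2\cdot\frac{(16B)^2}{2d}=32nB^2 .
\]
By the law of total variance and $\rho=8d$,
\[
\Var(\hat\tau_m)\le\frac{24\rho^2B^2}{np(1-p)}+\frac{32\rho^2B^2}n\le\frac{2048\,d^2B^2}{np(1-p)} .\qedhere
\]
\end{proof}

\end{document}
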